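\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Short Convergence Proof for Split Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In split federated learning (SFL), each device trains the front end of a
model and a server trains and averages the back ends. Xu, Li, Liu, Ling
and Wen gave an $O(1/T)$ bound for this scheme with an explicit dependence
on the split point. In this paper, we prove their bound, with the same
constants, from one descent step and the Pythagorean theorem. The bound
appears in their paper in two forms. The form that concludes their proof
evaluates each device's model on that device's loss, and we prove it in
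full. The form displayed in their theorem evaluates each model on the
global loss, and it is false in general. We determine exactly when it
holds, and prove it in all those cases from one contraction step.
\end{abstract}

\section{Introduction}

\subsection{Background}
Federated learning (FL) trains a model by periodically averaging copies
that are updated on local data \cite{mcmahan}. Split federated learning
(SFL) lightens the work of the devices by moving the later layers of each
copy to a server \cite{thapa}. In the version of Xu \emph{et al.}
\cite{xu}, only the layers behind the deepest split point are averaged.
Their main theorem \cite[Theorem 1]{xu} bounds the loss after $T$
iterations, and it supplies the constraint on split points in their
latency minimization problem.

The argument in \cite{xu} follows the squared distance to the global
minimizer and breaks one update into seven auxiliary terms. Most of the
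work goes into cross terms, which arise because gradients are computed at
the local models while progress is measured at their average. We show that
these terms need not be estimated at all.

\subsection{Related Works}
Many works analyze FL with full averaging. The closest is \cite{li}, whose
decomposition is the one used in \cite{xu} and which builds on
\cite{stich}. We keep the drift estimate of \cite{stich} and the usual
induction for decreasing learning rates \cite{bottou,li}. The authors in
\cite{guide} present a simple proof for convex losses and time-averaged
iterates. Recursions on the loss under the Polyak--\L{}ojasiewicz
inequality are used in \cite{haddadpour}, assuming bounded gradient
diversity.

A second line of work treats split models and partial averaging. The work
\cite{han} analyzes SFL when the front ends are also averaged. Objectives
with shared and private parameters are studied in \cite{hanzely,pillutla},
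and convergence to the personalized optimum for strongly convex losses is
already established in \cite{hanzely}. The description of averaging as a
delayed orthogonal projection, which we adopt, is developed in
\cite{lizhang} for a weighted average of the iterates.

Finally, a gradient computed at a shifted point gives two-sided quadratic
bounds on the objective. This idea comes from the theory of inexact
oracles \cite{devolder}, and a related inequality is used for FL in
\cite{scaffold}. Thus our tools are all known. What we add is a way to
combine them that yields the last-iterate bound of \cite{xu} in a few
lines.

\subsection{Contributions}
This paper makes two contributions.
\begin{itemize}
\item We prove the bound derived in \cite{xu} for arbitrary heterogeneous
data (Theorem~\ref{thm:main}). We expand the loss at the actual local
models. Their drift is orthogonal to the averaged update, so it appears as
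a single additive square, and data heterogeneity never enters the
recursion.
\item We give a necessary and sufficient condition for the global-loss
form of the bound (Theorem~\ref{thm:global}), together with an explicit
counterexample. The proof uses the same recursion.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} describes the model and states the bound.
Section~\ref{sec:solution} sets up the method and treats the global loss.
Section~\ref{sec:example} contains the counterexample, and
Section~\ref{sec:conclusion} concludes. Both theorems are proved in the
Appendix.

\section{System Model and Problem Formulation}\label{sec:model}
This section recalls the training procedure and the assumptions of
\cite{xu}, and then states the main result.

\subsection{Split Federated Learning Model}
There are $K$ devices with differentiable losses
$F_k:\mathbb{R}^d\to\mathbb{R}$. The model has $L$ layers and the deepest
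split point is $\ell$. We write $[\cdot]_u$ for the coordinates in the
first $\ell$ layers (the front end) and $[\cdot]_B$ for the others (the
back end). The model of device $k$ at time $t\ge1$ is
$\w_{k,t}=[\h^u_{k,t},\h^B_{k,t}]$. The back ends agree at $t=1$, as in
the proof in \cite{xu}, while the front ends may differ. Iteration $t$ has
three steps.
\begin{itemize}
\item \textbf{Step 1:} Gradient computation. Each device draws a sample
$\xi_{k,t}$, which gives $\mathbf g_{k,t}=\nabla F_k(\w_{k,t},\xi_{k,t})$.
Given the past, these vectors are independent and have means
$\nabla F_k(\w_{k,t})$.
\item \textbf{Step 2:} Update. Set
$\w_{k,t+1}=\w_{k,t}-\eta_t\mathbf g_{k,t}$.
\item \textbf{Step 3:} Aggregation. If $t+1$ is a multiple of $E$, every
back end is replaced by the mean of the $K$ back ends.
\end{itemize}
Performance is measured at
$\overline{\w}_{k,t}=[\h^u_{k,t},\frac1K\sum_j\h^B_{j,t}]$.

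\subsection{Convergence Analysis}
Let $F=\frac1K\sum_kF_k$ have minimizer $\w^*$ and minimum $F^*$. Let
$F_k^*=\min F_k$ and $\Gamma=F^*-\frac1K\sum_kF_k^*\ge0$.

\begin{assumption}\label{as}
There are constants $0<\mu\le\beta$, $\sigma$ and $Z$ such that, for all
$k$ and $t$:
\begin{itemize}
\item For all $\mathbf v$ and $\w$,
\begin{equation}\label{eq:sc}
\tfrac\mu2\|\mathbf v-\w\|^2\le
F_k(\mathbf v)-F_k(\w)-\langle\nabla F_k(\w),\mathbf v-\w\rangle
\le\tfrac\beta2\|\mathbf v-\w\|^2 .
\end{equation}
\item Each layer of $\mathbf g_{k,t}-\nabla F_k(\w_{k,t})$ has expected
squared norm at most $\sigma^2$.
\item Each layer of $\mathbf g_{k,t}$ has expected squared norm at most
$Z^2$.
\end{itemize}
\end{assumption}
This is Assumption 1 of \cite{xu}, whose moment bounds are worded and
applied layer by layer, although only their sums over the layers are
displayed there.

\begin{theorem}\label{thm:main}
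Under Assumption~\ref{as}, put $\alpha=\beta/\mu$,
$\gamma=\max\{8\alpha,E\}$ and $\eta_t=\frac{2}{\mu(\gamma+t)}$. Then for
every $T\ge1$,
\begin{equation}\label{eq:main}
\Ex\frac1K\sum_{k=1}^KF_k(\overline{\w}_{k,T})-F^*\le
B_T\triangleq\frac{\alpha}{\gamma+T}
\left[\frac{2P}{\mu}+\frac\mu2(\gamma+1)\Delta_1\right],
\end{equation}
where $\Delta_1=\Ex\frac1K\sum_k\|\overline{\w}_{k,1}-\w^*\|^2$ and
\[
P=2(E-1)^2LZ^2+6\beta\Gamma+\Big(\ell+\frac{L-\ell}{K}\Big)(Z^2+\sigma^2).
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

The left side of \eqref{eq:main} is the one in the last line of the proof
in \cite{xu}, and $B_T$ is the right side of \cite[Theorem 1]{xu}. (The
appendix of \cite{xu} has $4\beta\Gamma$ in $P$ and takes $\gamma$ smaller
by one. Our proof applies unchanged to those constants.) However, the
theorem there is displayed with $F$ in place of $F_k$:
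\begin{equation}\label{eq:printed}
\Ex\frac1K\sum_{k=1}^KF(\overline{\w}_{k,T})-F^*\le B_T .
\end{equation}
The function $F$ is not defined in \cite{xu}. With its usual meaning,
adopted above, \eqref{eq:printed} is false in general.
Theorem~\ref{thm:global} settles when it is true.

\section{Proposed Solution}\label{sec:solution}
We first write the $K$ updates as one update. We then reduce both theorems
to a single scalar recursion.

\subsection{Aggregation as a Projection}
For tuples $W=(\w_1,\dots,\w_K)$, define
\[
\langle W,W'\rangle=\frac1K\sum_k\langle\w_k,\w_k'\rangle,\qquad
\Phi(W)=\frac1K\sum_kF_k(\w_k).
\]
In this inner product $\nabla\Phi(W)=(\nabla F_k(\w_k))_k$, and $\Phi$
satisfies \eqref{eq:sc}. Let $\cS$ be the subspace of tuples whose back
ends agree. Aggregation is the orthogonal projection $\Pi$ onto $\cS$. Put
\[
W_t=(\w_{k,t})_k,\qquad X_t=\Pi W_t=(\overline{\w}_{k,t})_k,\qquad
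W^*=(\w^*,\dots,\w^*)\in\cS,
\]
and let $G_t=(\mathbf g_{k,t})_k$ and $N_t=G_t-\nabla\Phi(W_t)$. Whether
or not iteration $t$ ends with an aggregation,
\begin{equation}\label{eq:step}
X_{t+1}=X_t-\eta_t\Pi\nabla\Phi(W_t)-\eta_t\Pi N_t .
\end{equation}
Moreover, the Pythagorean theorem gives
\begin{equation}\label{eq:pyth}
\|Y-W_t\|^2=\|Y-X_t\|^2+\|W_t-X_t\|^2\qquad\text{for all }Y\in\cS .
\end{equation}

\subsection{Scalar Recursion}
Drift and noise will enter only through
\[
e_t=\Ex\|W_t-X_t\|^2+\eta_t^2\,\Ex\|\Pi N_t\|^2 .
\]
Let $P_0=2(E-1)^2LZ^2+\frac12\big(\ell+\frac{L-\ell}{K}\big)\sigma^2$, so
that $P_0\le P$.

\begin{lemma}\label{lem}
Suppose that real numbers $\delta_t$, of either sign, satisfy
\begin{equation}\label{eq:rec}
\delta_{t+1}\le\big(1-\tfrac32\mu\eta_t\big)\delta_t+\tfrac\beta2e_t
\qquad(t\ge1).
\end{equation}
Then $\delta_t\le v/(\gamma+t)$ for all $t$, where
$v=\max\{2\alpha P_0/\mu,\ (\gamma+1)\delta_1\}$.
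\end{lemma}
\begin{proof}
Let $t_0$ be the largest element of $\{1,E,2E,\dots\}$ not exceeding $t$.
Then $W_{t_0}\in\cS$, so \eqref{eq:pyth} gives
\[
\|W_t-X_t\|\le\|W_t-W_{t_0}\|=\Big\|\sum_{s=t_0}^{t-1}\eta_sG_s\Big\| .
\]
The sum has at most $E-1$ terms, and each has $\eta_s\le2\eta_t$ because
$t-s\le\gamma+s$. Hence $\Ex\|W_t-X_t\|^2\le4\eta_t^2(E-1)^2LZ^2$. Next,
$\Pi$ keeps the front ends of $N_t$ and averages its $K$ conditionally
independent, centered back ends. Hence
$\Ex\|\Pi N_t\|^2\le(\ell+\frac{L-\ell}{K})\sigma^2$, and altogether
$e_t\le2\eta_t^2P_0$.

With $n=\gamma+t>3$, this gives $\frac\beta2e_t\le2v/n^2$. The claim holds
at $t=1$, and if it holds at $t$ then
\[
\delta_{t+1}\le\Big(1-\frac3n\Big)\frac vn+\frac{2v}{n^2}
=\frac{(n-1)v}{n^2}\le\frac{v}{n+1}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} is obtained by taking
$\delta_t=\Ex\Phi(X_t)-F^*$.

\subsection{Global Loss}
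Let $X^\circ$ be the minimizer of $\Phi$ on $\cS$, that is, the best
choice of $K$ private front ends and one shared back end. The squared
distance to $X^\circ$, scaled by $\beta/2$, also obeys \eqref{eq:rec}.
This leads to the following result.

\begin{theorem}\label{thm:global}
In the setting of Theorem~\ref{thm:main}, for every $T\ge1$,
\begin{equation}\label{eq:dist}
\frac\beta2\Ex\|X_T-X^\circ\|^2\le\frac{\alpha}{\gamma+T}
\max\Big\{\frac{2P_0}{\mu},\ \frac\mu2(\gamma+1)\Ex\|X_1-X^\circ\|^2\Big\}.
\end{equation}
Furthermore, \eqref{eq:printed} holds for all $T$ if and only if
\begin{equation}\label{eq:cond}
[\nabla F_k(\w^*)]_u=0\qquad\text{for every }k .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix B.
\end{proof}

Condition \eqref{eq:cond} holds, for example, if $\Gamma=0$ or if all
layers are averaged. One could also read $F$ in \cite{xu} as the joint
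objective $\Phi$ on $\cS$, and $\w^*$ as $X^\circ$. Under that reading the
bound follows from \eqref{eq:dist} with no further condition, since
$\Phi(X_T)-\Phi(X^\circ)\le\frac\beta2\|X_T-X^\circ\|^2$.

\section{Numerical Example}\label{sec:example}
We compare the two forms of the bound on an instance that can be solved
exactly. Take $K=L=2$ and $\ell=E=1$, with one scalar in each layer and
\[
F_k(u,h)=\tfrac12(u-x_k)^2+\tfrac12h^2,\qquad x_1=1,\quad x_2=-1 .
\]
Both devices use exact gradients and start at $\w^*=(0,0)$. Then
$\mu=\beta=1$, $\gamma=8$, $F^*=\Gamma=\frac12$ and $\Delta_1=0$. The
iterates are
\[
\overline{\w}_{k,T}=\big((1-q_T)x_k,\,0\big),\qquad
q_T=\prod_{t=1}^{T-1}\frac{t+6}{t+8}=\frac{56}{(T+6)(T+7)} .
\]
Assumption~\ref{as} holds with $\sigma=0$ and $Z=1$, so $P=\frac92$ and
$B_T=9/(8+T)$.

The left side of \eqref{eq:printed} is $\frac12(1-q_T)^2$, which tends to
$\frac12$. At $T=22$ it already exceeds $0.43$, whereas $B_{22}=0.3$. The
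left side of \eqref{eq:main} is $\frac12(q_T^2-1)$, which is negative for
$T\ge2$. The example therefore also contradicts the inequality
$F_k(\overline{\w}_{k,t})\ge F^*$ used in the appendix of \cite{xu}, and
the convergence to $\w^*$ deduced there. Our proof uses neither.

\section{Conclusion}\label{sec:conclusion}
This paper gave a short proof of the SFL convergence bound of \cite{xu}.
Two observations came out of it. First, once the loss is expanded at the
local models, orthogonality separates drift from progress. Second, SFL
converges to a personalized optimum. The bound therefore always holds for
the devices' own losses, and it holds for the global loss exactly when the
personalized and global optima coincide.

\section*{Appendix}
We write $\Ex_t$ for expectation given everything that precedes the
samples of iteration $t$, so that $\Ex_tN_t=0$. The choice of $\gamma$
gives $\mu\eta_t\le\beta\eta_t\le\frac12$.

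\subsection*{A. Proof of Theorem~\ref{thm:main}}

\subsubsection*{1) One iteration}
Put $g=\Pi\nabla\Phi(W_t)$ and
$m=\Phi(W_t)+\langle\nabla\Phi(W_t),X_t-W_t\rangle$. On $\cS$, the tangent
plane of $\Phi$ at $W_t$ is $Y\mapsto m+\langle g,Y-X_t\rangle$. By
\eqref{eq:sc} and \eqref{eq:pyth}, every $Y\in\cS$ satisfies
\begin{equation}\label{eq:sandwich}
\tfrac\mu2\|Y-X_t\|^2\le\Phi(Y)-m-\langle g,Y-X_t\rangle
\le\tfrac\beta2\big(\|Y-X_t\|^2+\|W_t-X_t\|^2\big).
\end{equation}
The left inequality at $Y=X_t$ gives $m\le\Phi(X_t)$. At $Y=W^*$,
completing the square, it gives $\|g\|^2\ge2\mu(m-F^*)$. The right
inequality at $Y=X_{t+1}$, together with \eqref{eq:step}, gives
\[
\Ex_t\Phi(X_{t+1})\le m-\eta_t\big(1-\tfrac{\beta\eta_t}{2}\big)\|g\|^2
+\tfrac\beta2\big(\|W_t-X_t\|^2+\eta_t^2\,\Ex_t\|\Pi N_t\|^2\big).
\]
Here $1-\frac{\beta\eta_t}{2}\ge\frac34$, and
\[
m-F^*-\tfrac34\eta_t\|g\|^2
\le\big(1-\tfrac32\mu\eta_t\big)(m-F^*)
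\le\big(1-\tfrac32\mu\eta_t\big)\big(\Phi(X_t)-F^*\big).
\]
Taking expectations shows that $\delta_t=\Ex\Phi(X_t)-F^*$ satisfies
\eqref{eq:rec}.

\subsubsection*{2) Completing the proof}
Let $\epsilon=\Phi(X_1)-F^*-\frac\beta2\|X_1-W^*\|^2$, so that
$\delta_1=\Ex\epsilon+\frac\beta2\Delta_1$. By Lemma~\ref{lem} and
$P_0\le P$, it remains to check that
\begin{equation}\label{eq:base}
(\gamma+1)\Ex\epsilon\le2\alpha P/\mu .
\end{equation}
If all devices start from the same model, then $\epsilon\le0$ by the
smoothness of $F$ and $\nabla F(\w^*)=0$, and we are done.

To cover different initial front ends, split $X_1-W^*=U+V$ into its
front-end and back-end parts. Put $r=\|U\|$,
$a=\|[\nabla\Phi(X_1)]_u\|$ and $b=\|\nabla\Phi(W^*)\|$. All components of
$V$ are equal and $\nabla F(\w^*)=0$, so
$\langle\nabla\Phi(W^*),V\rangle=0$. Smoothness at $W^*$ therefore gives
$\epsilon\le br$ and $\Phi(W^*+V)\le F^*+\frac\beta2\|V\|^2$. Strong
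convexity at $X_1$ gives $\Phi(X_1)\le\Phi(W^*+V)+ar-\frac\mu2r^2$, and so
$\epsilon\le ar-\mu r^2$. Adding the two bounds on $\epsilon$ with weights
$2$ and $\gamma-1$, and maximizing over $r$, we get
\[
(\gamma+1)\epsilon\le\frac{\big((\gamma-1)a+2b\big)^2}{4(\gamma-1)\mu}
\le\frac1\mu\Big(\frac{\gamma a^2}{4}+2b^2\Big),
\]
where the last step uses $ab\le a^2/4+b^2$ and $\gamma\ge2$. Since
$X_1=W_1$, Jensen's inequality gives $\Ex a^2\le\ell Z^2$. Applying
\eqref{eq:sc} with $\w=\w^*$ and
$\mathbf v=\w^*-\nabla F_k(\w^*)/\beta$, and averaging over $k$, gives
$b^2\le2\beta\Gamma$. Now \eqref{eq:base} follows from
$\gamma\le8\alpha E$, $\alpha\ge1$ and $E\ell Z^2+2\beta\Gamma\le P$.
\hfill$\square$

\subsection*{B. Proof of Theorem~\ref{thm:global}}
We use one textbook fact \cite[Theorem 2.1.5]{nesterov}. If a
differentiable function $\psi$ on a Euclidean space satisfies
\[
0\le\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\le\tfrac c2\|x-y\|^2
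\qquad\text{for all }x,y,
\]
then $\nabla\psi$ is $c$-Lipschitz. By \eqref{eq:sc}, this applies to
$\psi=\frac12\|\cdot\|^2-\eta_t\Phi$ with $c=1-\mu\eta_t$.

Since $\Pi\nabla\Phi(X^\circ)=0$, we can write \eqref{eq:step} as
\[
X_{t+1}-X^\circ=\Pi\big(\nabla\psi(W_t)-\nabla\psi(X^\circ)\big)
-\eta_t\Pi N_t .
\]
Using $\Ex_tN_t=0$ and then \eqref{eq:pyth}, we obtain
\[
\Ex\|X_{t+1}-X^\circ\|^2
\le c^2\,\Ex\|W_t-X^\circ\|^2+\eta_t^2\,\Ex\|\Pi N_t\|^2
\le c^2\,\Ex\|X_t-X^\circ\|^2+e_t .
\]
As $c^2\le1-\frac32\mu\eta_t$, Lemma~\ref{lem} applies to
$\delta_t=\frac\beta2\Ex\|X_t-X^\circ\|^2$ and gives \eqref{eq:dist}.

The back ends of $\nabla\Phi(W^*)$ average to $[\nabla F(\w^*)]_B=0$.
Hence \eqref{eq:cond} says that $\Pi\nabla\Phi(W^*)=0$, or equivalently
that $W^*=X^\circ$. Also, \eqref{eq:sc} for $F$ at $\w^*$ gives
\[
\frac\mu2\|X_T-W^*\|^2\le\frac1K\sum_kF(\overline{\w}_{k,T})-F^*
\le\frac\beta2\|X_T-W^*\|^2 .
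\]
If $W^*=X^\circ$, the right inequality and \eqref{eq:dist} give
\eqref{eq:printed}. Conversely, if \eqref{eq:printed} holds for all $T$,
the left inequality shows that $X_T\to W^*$ in mean square. By
\eqref{eq:dist} the limit is $X^\circ$, so $W^*=X^\circ$.
\hfill$\square$

\end{document}
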